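# Tight Approximation Bounds for Clustered TSP with a Fixed Number of Open Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The Clustered TSP (CTSP) asks for a shortest tour in a metric that finishes each group of vertices before starting another. We study $k$-CTSP, in which up to $k$ groups may be in progress at the same time. It models a robot that holds $k$ tools, and its version with ordered groups of size two is the non-preemptive dial-a-ride problem with capacity $k$. For fixed $k$, we determine the approximability of $k$-CTSP up to absolute constant factors, assuming P $\neq$ NP. The answer depends on the maximum group size $t$. First, for fixed $k$ and $t$, we give a polynomial-time $O(\log k)$-approximation algorithm. Its ratio is independent of $t$, while the exponent of its running time depends on both $k$ and $t$. Second, when $t$ is unrestricted, we prove that approximation within $k/18$ is NP-hard, so ignoring all but one of the $k$ slots is optimal up to a constant factor. Third, we prove that for all large $k$, approximation within $\Omega(\log k)$ is NP-hard already for $t=2$. In particular, the best polynomial-time ratio for dial-a-ride with fixed capacity $k$ is $\Theta(\log k)$.

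## Introduction

Many routing tasks in robotics are traveling salesman problems (TSP) in which the locations come in groups. In the Clustered TSP (CTSP) of Chisman (1975), the locations of each group must form one consecutive block of the tour. Zhao et al. (2025) motivate this rule by electronic printing: an arm processes holes of several types, and changing from one type to another is costly.

The rule fits a machine that holds one tool. Suppose instead that the machine has $k$ slots, and that each tool is mounted once and removed when its last hole is done. The tour may then interleave groups, as long as at most $k$ of them are *open*, that is, started and not yet finished. We call this problem $k$-CTSP. It is CTSP for $k=1$, and it is TSP when $k$ is at least the number of groups.

The same constraint arises when a warehouse cart has $k$ bins, each collecting one order. It also arises when a vehicle with $k$ seats carries passengers from their origins to their destinations, which is the dial-a-ride problem.

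Extra slots can shorten the tour by a factor of at most $k$, so any constant-factor algorithm for CTSP is an $O(k)$-approximation algorithm for $k$-CTSP. We ask how much of this saving a polynomial-time algorithm can find. The deciding quantity turns out to be the maximum group size $t$, a parameter studied by Sumita et al. (2017) and Zhao et al. (2025). In their algorithms for $k=1$, bounding $t$ improves the constant. For general $k$, it changes the best possible ratio from linear to logarithmic.

### Related Works

Guttmann-Beck et al. (2000) gave a 2.75-approximation algorithm for CTSP, and Bao and Liu (2012) obtained $13/6$. Zhao et al. (2025) extended the ratio $13/6$ to subgroup planning, where the weights form only a partial metric. They also obtained 2.072 in time $O^*(2^t)$. For $t=2$, CTSP is a rural postman problem, for which a ratio slightly below $3/2$ is known (Li et al. 2026). Limits on the number of unfinished orders also appear in the open stacks problems of pattern sequencing (Yanasse 1997). We are not aware of earlier approximation results for $k$-CTSP with $k>1$ and general groups.

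For non-preemptive dial-a-ride with unit capacity, Frederickson, Hecht, and Kim (1978) gave a $9/5$-approximation algorithm, which yields $O(k)$ for capacity $k$. The algorithm of Charikar and Raghavachari (1998), with the tree embedding of Fakcharoenphol, Rao, and Talwar (2004), has ratio $O(\sqrt k\log n)$. Gupta et al. (2010) obtained $O(\min\{\sqrt n,\sqrt k\}\log^2 n)$. To our knowledge, no ratio $o(k)$ independent of $n$ was known, even for fixed $k$. Gørtz (2006) proved a super-constant lower bound for the preemptive version, which is a different problem.

### Our Contributions

All our results concern metric weights and a fixed $k\geq 2$.

- For fixed $t$, we give a deterministic $(66+64\ln k)$-approximation algorithm with running time $n^{(kt)^{O(\log k)}}$ (Theorem 6). It also handles groups with a prescribed internal order, and hence dial-a-ride.
- For unrestricted $t$, we prove that approximation within $k/18$ is NP-hard (Theorem 12). This matches the simple upper bound $13k/6$ (Theorem 3) up to a constant factor.
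- For $t=2$ and all large $k$, we prove that approximation within $c\log k$ is NP-hard, where $c>0$ is an absolute constant (Theorem 16). The same holds for dial-a-ride.

| Problem, $k$ fixed | Ratio from previous algorithms | Our algorithm | Our hardness |
|---|---|---|---|
| $k$-CTSP, unrestricted $t$ | $13k/6$ | – | $k/18$ |
| $k$-CTSP, fixed $t\geq2$ | $O(k)$ | $O(\log k)$ | $\Omega(\log k)$ |
| Dial-a-ride, capacity $k$ | $O(\min\{k,\sqrt k\log n\})$ | $O(\log k)$ | $\Omega(\log k)$ |

Table 1: Previous and new bounds. Unlike ours, the previous algorithms remain polynomial when $k$ is part of the input.

## Notations

Let $G=(V,E,w)$ be a complete graph on $n$ vertices. The weights are nonnegative, rational and symmetric, and they satisfy the triangle inequality. The set $V$ is partitioned into groups of size at most $t$. Let $[q]=\{1,\dots,q\}$. For a family $\mathcal A$ of groups, $V(\mathcal A)$ denotes their union.

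A *route* is a path $R=v_1\dots v_s$ whose vertex set is a union of groups, and $w(R)$ is its weight. The *span* of a group in $R$ is the subpath from its first vertex to its last vertex. The route is *$k$-open* if every vertex lies in at most $k$ spans. Shortcutting whole groups keeps a route $k$-open and does not increase its weight.

### Problem Definitions

**Definition 1** ($k$-CTSP). *Find a $k$-open route $R=v_1\dots v_n$ through all vertices that minimizes $w(R)+w(v_n,v_1)$.*

**Definition 2** ($k$-CTSP with ordered groups). *This is $k$-CTSP where, in addition, some groups come with an order in which their vertices must be visited.*

We write $\mathrm{OPT}$ for the optimal value. Dial-a-ride with capacity $k$ is the case of Definition 2 in which every group is an ordered pair. Its usual formulation also has a depot. Joining a solution to the depot costs at most the optimal value, so this adds at most 1 to an approximation ratio.

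For a group $S$, let $p(S)$ be the minimum weight of a closed tour through $S$ alone, respecting its order if it has one. We extend $p$ additively to families of groups and to routes. In any route, $p(S)$ is at most twice the weight of the span of $S$. Each edge of a $k$-open route lies in at most $k$ spans. Hence, if the spans of a family $\mathcal A$ lie in a subpath $\sigma$ of a $k$-open route, then

$$p(\mathcal A)\leq 2k\cdot w(\sigma). \tag{1}$$

## Approximation Algorithms

### Arbitrary Group Size

**Theorem 3.** *For $k$-CTSP, there is a polynomial-time $13k/6$-approximation algorithm.*

*Proof.* The spans of an optimal route are intervals, with at most $k$ through any vertex. So they can be colored with $k$ colors such that spans of the same color are disjoint. Traverse the optimal tour $k$ times, stopping in round $i$ only at groups of color $i$. This gives a CTSP tour of weight at most $k\cdot\mathrm{OPT}$. The $13/6$-approximation algorithm for CTSP (Bao and Liu 2012; Zhao et al. 2025) therefore has the claimed ratio. □

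### Bounded Group Size

Our algorithm greedily selects routes of large *density* $p(R)/w(R)$, in the spirit of Gupta et al. (2010). The difficulty is that a dense route may need arbitrarily many groups, because many tiny groups can be served while a large one is open. We show that it suffices to search among routes with a simple geometric structure.

For each $u\in V$, fix an ordering $<_u$ of $V$ by nondecreasing distance from $u$. An edge *crosses* a vertex set if exactly one of its ends lies in the set. Let $h=O(\log k)$ be the least positive integer with $2^h\geq4k^2(h+1)$, and let

$$K=10k(kt+1)^h.$$

A route is *narrow* if, for some $u\in V$, every prefix of $<_u$ is crossed by at most $K$ of its edges.

Dynamic programming over distance cuts with few crossings goes back to Blum et al. (2007) and was developed further by Traub, Vygen, and Zenklusen (2022). What we need is the following decomposition, whose loss is independent of $k$ and $t$.

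**Lemma 4.** *From every $k$-open route $R$, one can obtain vertex-disjoint narrow routes $R_1,\dots,R_s$ by shortcutting whole groups, such that*

$$\sum_i w(R_i)\leq4w(R)\quad\text{and}\quad\sum_i p(R_i)\geq\frac{p(R)-6w(R)}{2}.$$

*Proof.* All spans are taken in $R$. We mark vertices step by step, and we eventually *keep* or *discard* each group. Undecided groups are *live*.

Initially, discard every group $S$ whose span has weight at least $k\cdot p(S)$. These groups have total value at most $w(R)$. Mark the two ends of $R$ and discard their groups, which have total value at most $4w(R)$. We maintain the invariant that no live span contains a marked vertex.

A *gap* $\sigma$ is a subpath of $R$ between two consecutive marked vertices, and $c(\sigma)$ is the distance between its ends. The gap is *straight* if $w(\sigma)<k\cdot c(\sigma)$, and *crooked* otherwise.

While some gap $\sigma$ contains a live group, we process it as follows. We choose a set $D$ of vertices of $\sigma$, specified below. Put $\mathcal A_0=\emptyset$, and let $\mathcal A_{i+1}$ consist of the live groups whose span contains a vertex of

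$$D_i=D\cup V(\mathcal A_i).$$

These families are increasing and lie inside $\sigma$. To *settle at $i$* means to keep $\mathcal A_i$, discard $\mathcal A_{i+1}\setminus\mathcal A_i$, and mark $D_i$. This preserves the invariant.

If some $i\in[h]$ satisfies $p(\mathcal A_{i+1})\leq2p(\mathcal A_i)$, we settle at this $i$, and we discard no more value than we keep. Otherwise,

$$p(\mathcal A_{h+1})>2^h p(\mathcal A_1), \tag{2}$$

and we settle at 0.

*Case 1: $\sigma$ is crooked.* Let $S$ be a live group in $\sigma$ with maximum $p(S)$, and let $D$ consist of one vertex of $S$. Every live span in $\sigma$ has weight less than $k\cdot p(S)$. By induction, the spans of $\mathcal A_i$ stay within distance $ik\cdot p(S)$ of $D$, measured along $R$. By (1),

$$p(\mathcal A_{h+1})\leq4k^2(h+1)\,p(S)\leq2^hp(\mathcal A_1).$$

So (2) does not occur. Also $|D_{i+1}|\leq|D|+kt|D_i|$, so the kept groups have at most $(kt+1)^h$ vertices in total. Any route on them is narrow.

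*Case 2: $\sigma$ is straight.* Let $u$ be the first vertex of $\sigma$. Call a prefix of $<_u$ *light* if at most $2k$ edges of $\sigma$ cross it. Let $E_\sigma$ be the set of edges of $\sigma$ that cross some light prefix, and let $D$ be the set of their ends.

For $0\leq r<c(\sigma)$, the ball $\{v:w(u,v)\leq r\}$ is a prefix crossed by $\sigma$. An edge crosses these balls for a set of radii whose measure is at most its weight. So the radii of balls that are not light have measure at most $w(\sigma)/(2k)<c(\sigma)/2$. It follows that $w(E_\sigma)\geq c(\sigma)/2$.

Both ends of each edge in $E_\sigma$ become marked, so this edge never again lies in a processed gap. Therefore,

$$\sum_{\sigma\text{ straight and processed}}c(\sigma)\leq2w(R). \tag{3}$$

If (2) occurs, then by (1) the discarded value is $p(\mathcal A_1)\leq2^{-h}\cdot2k^2c(\sigma)\leq c(\sigma)/2$. By (3), such losses total at most $w(R)$.

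Next, we check narrowness. The light prefixes, which include $\emptyset$ and $V$, divide $V$ into *slabs*. The set $E_\sigma$ consists exactly of the edges of $\sigma$ between different slabs. Thus $|D\cap Y|\leq4k$ for each slab $Y$.

Consider a group of $\mathcal A_{i+1}$ with a vertex in $Y$. If its span stays in $Y$, then the span contains a vertex of $D_i\cap Y$. If its span leaves $Y$, then the span contains a vertex of $D\cap Y$. Hence

$$|D_{i+1}\cap Y|\leq|D\cap Y|+kt\,|D_i\cap Y|,$$

and the kept groups have at most $4k(kt+1)^h$ vertices in each slab.

A subsequence of $\sigma$ on kept vertices crosses each light prefix at most $2k$ times. Any other prefix differs from a light one by part of a single slab, so it is crossed at most $2k+8k(kt+1)^h\leq K$ times.

*The routes and their total value.* Each step marks a new vertex, so the process ends. Divide the groups kept in one step into the connected components of the intersection graph of their spans. Each component, visited in the order of $R$, is one of our routes. It is narrow by the two cases above. The total discarded value is at most $6w(R)$ plus the kept value, which proves the second inequality.

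*Their total weight.* Call a gap created in a step *paid* if it lies in the span of a group kept in that step. By the triangle inequality, $\sum_iw(R_i)$ is at most the sum of $c(\sigma)$ over all paid gaps. There are three kinds of paid gaps.

- Those that are never processed are edge-disjoint and contribute at most $w(R)$.
- Those processed in Case 2 contribute at most $2w(R)$ by (3).
- Those processed in Case 1 satisfy $c(\sigma)\leq w(\sigma)/k$. The paid gaps containing a given edge were created in different steps, and each of these steps kept a different group whose span contains the edge. So an edge lies in at most $k$ paid gaps, and this kind contributes at most $w(R)$.

The total is at most $4w(R)$. □

**Lemma 5.** *Given a family of groups and a number $\lambda$, suppose that some nonempty narrow $k$-open route on these groups satisfies $p(R)\geq\lambda w(R)$. Then a nonempty $k$-open route on these groups with $p(R)\geq\lambda w(R)$ can be found in $n^{O(ktK)}$ time. This also holds with ordered groups.*

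*Proof.* We try every $u$ and scan the vertices in the order $<_u$. Consider a route $R$ that is narrow with respect to $u$, and a prefix $U$. A group of $R$ is *finished* if it is contained in $U$. A vertex of $R$ in $U$ is *recorded* if it belongs to an unfinished group or is an end of a maximal subpath of $R$ inside $U$.

The span of an unfinished group that meets $U$ contains an edge crossing $U$. So there are at most $kK$ such groups, and at most $ktK+K+2$ recorded vertices.

Removing the recorded vertices divides $R$ into *sections*, including the possibly empty sections at its two ends. Either all vertices of a section lie in $U$, or the section has at least one vertex and none of them lies in $U$. In the latter case it is a *hole*. The state of $R$ at $U$ consists of:

- the recorded vertices in their order on $R$;
- the information which sections are holes;
- for each recorded vertex and each section, a counter giving the largest number of finished spans through one of its vertices or edges.

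A finished span contains either all of a hole or none of it. There are $n^{O(ktK)}$ states that respect the bound on recorded vertices and have all counters at most $k$.

The initial state is a single hole. When we scan the first vertex of a group, we decide whether to use the group. Its later vertices are used exactly when the group has a recorded vertex.

A used vertex $v$ is inserted into a hole. It inherits the counter of the hole, as do the two new sections. Each new section either remains a hole or is declared to contain no vertex. In the latter case, we pay $\lambda$ times the weight of the edge from $v$ to its neighbor on that side, if there is one.

If $v$ finishes a group $S$, then all vertices of $S$ are present in the state. We check the prescribed order of $S$, gain $p(S)$, and increase the counters in its span by one, rejecting if a counter exceeds $k$. Finally, we drop the vertices that need no longer be recorded, and merge counters by taking maxima.

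Every sequence of transitions that ends without holes describes a nonempty $k$-open route and has value $p(R)-\lambda w(R)$. Every $k$-open route that is narrow with respect to $u$ arises in this way. A longest path computation in the acyclic state graph completes the proof. □

---

**Algorithm 1:** The algorithm for bounded group size (Alg.1)

**Input:** An instance of $k$-CTSP, possibly with ordered groups.
**Output:** A feasible solution.

1. For each group $S$ with $p(S)=0$, select a route of weight 0 on $S$ and remove $S$.
2. **while** some group remains **do**
3. &emsp;Apply Lemma 5 to the remaining groups for every power of two $\lambda\in[1,2k]$.
4. &emsp;Select the route found for the largest successful $\lambda$, and remove its groups.
5. **end while**
6. Compute a 2-approximate TSP tour on the first vertices of the selected routes.
7. Concatenate the routes in the order of this tour.

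---

**Theorem 6.** *For $k$-CTSP with groups of size at most $t$, ordered or not, Alg.1 is a $(66+64\ln k)$-approximation algorithm with running time $n^{(kt)^{O(\log k)}}$.*

*Proof.* Consider an iteration in which the remaining groups have total value $P>0$. Shortcutting the optimal route gives a $k$-open route $R$ with $p(R)=P$ and $w(R)\leq\mathrm{OPT}$.

A single group gives a narrow route of density at least 1. If $P\geq12\,\mathrm{OPT}$, then Lemma 4 gives narrow routes of total value at least $P/4$ and total weight at most $4\,\mathrm{OPT}$. So in all cases some narrow route has density at least $\max\{1,P/(16\,\mathrm{OPT})\}$.

Densities are at most $2k$ by (1). Hence the selected route has density at least $\max\{1,P/(32\,\mathrm{OPT})\}$. Initially $P\leq2k\cdot\mathrm{OPT}$, so the selected routes have total weight at most

$$\int_0^{2k\cdot\mathrm{OPT}}\min\Big\{1,\frac{32\,\mathrm{OPT}}{x}\Big\}\,dx\leq32(1+\ln k)\cdot\mathrm{OPT}.$$

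Their concatenation is $k$-open. By the triangle inequality, its weight is at most twice this amount plus the weight of the tour in Step 6, which is at most $2\,\mathrm{OPT}$. The values $p(S)$ are computed by enumeration, and the running time follows from Lemma 5. □

## Hardness of Approximation

Both reductions start from Label Cover. An instance consists of a biregular bipartite graph with sides $X$ and $Z$, label sets $\Sigma$ and $\Pi$, and a map $\pi_{xz}:\Sigma\to\Pi$ for each edge $xz$. A labeling satisfies $xz$ if $\pi_{xz}$ maps the label of $x$ to the label of $z$. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

**Lemma 7.** (Arora et al. 1998; Raz 1998; Feige 1998). *There is a constant $C$ such that, for every fixed $\varepsilon\in(0,1/2]$, it is NP-hard to distinguish value 1 from value at most $\varepsilon$. This holds for instances whose degrees lie in $[1/\varepsilon,\varepsilon^{-C}]$ and whose label sets have size at most $\varepsilon^{-C}$.*

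Suppose that the value is at most $\varepsilon$ and that each $x\in X$ has a list $\Lambda_x\subseteq\Sigma$. For a random $z$ and two independent random neighbors $x,x'$ of $z$, we have

$$\Pr\big[\,|\Lambda_x|,|\Lambda_{x'}|\leq s\ \text{ and }\ \pi_{xz}(\Lambda_x)\cap\pi_{x'z}(\Lambda_{x'})\neq\emptyset\,\big]\leq s^2\varepsilon. \tag{4}$$

To see this, label each $x$ randomly from its list. Label each $z$ by projecting an independent random label from the list of a random neighbor. The expected fraction of satisfied edges is at least the left side of (4) divided by $s^2$.

We use the partition systems of Lund and Yannakakis (1994) and Feige (1998) in the following form. Fix $q\geq2$ and a family $\mathcal F$ of functions $\Pi\to[q]$. Writing $N(\cdot)$ for neighborhoods, define

$$\Omega=\{(z,g,f):z\in Z,\ g\in N(z)^q,\ f\in\mathcal F\},$$

$$A_{x,a}=\{(z,g,f)\in\Omega:z\in N(x),\ g_{f(\pi_{xz}(a))}=x\}\qquad(x\in X,\ a\in\Sigma). \tag{5}$$

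If a labeling $\psi$ satisfies all edges, then the sets $A_{x,\psi(x)}$ partition $\Omega$. Indeed, $(z,g,f)$ lies in $A_{x,\psi(x)}$ exactly when $x=g_{f(\psi(z))}$.

### Arbitrary Group Size

We first need an exact cover problem with a constant gap in which any two sets are almost disjoint.

**Lemma 8.** *For every fixed $\delta\in(0,1)$, the following problem is NP-hard. We are given sets $A_{x,a}\subseteq\Omega$ for $x\in X$ and $a\in\Sigma$, where $|\Sigma|$ is bounded in terms of $\delta$. All sets have the same size $b=|\Omega|/|X|$, and sets with different indices share at most $\delta b$ elements. We must distinguish two cases.*

- *Yes: for some $\psi:X\to\Sigma$, the sets $A_{x,\psi(x)}$ partition $\Omega$.*
- *No: every multiset of the given sets covers at most $2|\Omega|/3$ elements exactly once.*

*Proof.* Put $q=\lceil3/\delta\rceil$, $J=100q^3$, and $\varepsilon=1/(100q^4)$. We first apply the smoothing idea of Khot (2002) to an instance of Lemma 7. The new left vertices and labels are $J$-tuples of old ones. A neighbor of a tuple is obtained by replacing one coordinate with one of its old neighbors. The new map projects the label in this coordinate and copies the other labels.

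The new graph is biregular, with the same right degree $d\geq1/\varepsilon$. Value 1 is preserved. Value at most $\varepsilon$ is also preserved, since fixing the replaced position and all other coordinates leaves a copy of the old instance. Moreover, two distinct labels of a left vertex have equal projections on at most a $1/J$ fraction of its edges. Two distinct left vertices share at most a $1/J$ fraction of their neighbors.

Apply (5) to the new instance, with $\mathcal F$ consisting of all functions. By biregularity, all sets have size $b=|\Omega|/|X|$. Sets of different left vertices share at most $b/J$ elements.

Now let $a\neq a'$, and take a random element of $A_{x,a}$. It can lie in $A_{x,a'}$ only if the two projections agree, or $f$ takes the same value on two distinct projections, or a second specified entry of $g$ equals $x$. This has probability at most $1/J+1/q+1/d\leq\delta$.

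Value 1 gives the Yes case. Suppose that the value is at most $\varepsilon$, and fix a multiset of sets. Let $\Lambda_x$ contain the labels $a$ for which $A_{x,a}$ occurs in it. Given $(z,g)$, put $\Pi_i=\pi_{g_iz}(\Lambda_{g_i})$, and say that $y\in\Pi$ is *hit* if $y\in\Pi_{f(y)}$. If $(z,g,f)$ is covered exactly once, then exactly one label is hit. For random $f$, labels are hit independently.

If the $\Pi_i$ are pairwise disjoint, the number of hits is binomial with success probability $1/q$. It equals 1 with probability at most $(1-1/q)^{q-1}\leq1/2$. If some $|\Pi_i|\geq4q$, the number of hits has mean $\mu\geq4$ and variance at most $\mu$. It then equals 1 with probability at most $\mu/(\mu-1)^2<1/2$.

In all remaining cases, one of the following two events occurs for the random pair $(z,g)$.

- Some $i$ has $|\Lambda_{g_i}|\geq4q$ and $|\Pi_i|<4q$. Fix $4q$ labels in each long list. Two of them must collide, so this has probability at most $q\binom{4q}{2}/J\leq0.08$.
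- All lists $\Lambda_{g_i}$ are shorter than $4q$, and two of the $\Pi_i$ intersect. By (4), this has probability at most $\binom q2(4q)^2\varepsilon\leq0.08$.

So the fraction of elements covered exactly once is at most $0.66<2/3$. □

**The construction.** We stack $k$ levels of groups, so that using all slots well requires an exact cover inside every group. Recursive composition of covering instances was used by Halperin and Krauthgamer (2003) for group Steiner trees. In our problem every group must be served, including those that correspond to unused labels. We therefore give each group one potential parent for every label.

Take an instance of Lemma 8 with $\delta=1/(72k)$. By taking disjoint copies, we may assume that

$$|X|\geq k|\Sigma|^k/\delta. \tag{6}$$

Start with a complete rooted tree with levels $k-1,\dots,0$, in which the children of each inner node are indexed by $X$. Replace the edge to child $x$ by $|\Sigma|$ parallel edges, labeled $(x,a)$ for $a\in\Sigma$. Call this multigraph $H_0$.

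We take a covering graph $H$ of $H_0$ with girth greater than $4k$, following Margulis (1982). The matrices $P=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $P^{\mathsf T}$ generate a free group. Hence the matrices $\gamma_i=P^iP^{\mathsf T}P^{-i}$, one for each of the $e$ edges of $H_0$, are free generators of a subgroup. A nonempty reduced word of length at most $4k$ in them is a non-identity matrix with entries of magnitude $e^{O(k)}$. All such matrices remain non-identity modulo a sufficiently large prime $\rho=e^{O(k)}$.

The nodes of $H$ are the pairs $(v,\gamma)$ with $v\in V(H_0)$ and $\gamma\in\mathrm{SL}_2(\mathbb Z_\rho)$. The $i$-th edge of $H_0$, directed upward from $v$ to $v'$, gives the edges between $(v,\gamma)$ and $(v',\gamma\gamma_i)$. This graph has the required girth, and it has polynomial size for fixed $k$.

Nodes and edges of $H$ inherit their levels and labels. Each node above level 0 has one downward edge with each label $(x,a)$. Each node below level $k-1$ has, for one particular $x$, one upward edge with label $(x,a)$ for every $a\in\Sigma$.

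Each node of $H$ at level $j$ becomes a group, whose vertices form a copy of

$$\Omega^j\times[b]^{\,k-1-j}.$$

An edge labeled $(x,a)$, from a group $U$ at level $j-1$ to a group $T$ at level $j$, defines an injection $U\to T$. It replaces the $j$-th coordinate $i\in[b]$ by the $i$-th element of $A_{x,a}$. We join each vertex of $U$ to its image by a *link* of length 1. Finally, $w(u,v)$ is the minimum of $k$ and the link distance between $u$ and $v$. This is a metric.

Going up one level multiplies the group size by $|X|$ and divides the number of groups by $|X|$. So each level contains $n/k$ vertices.

**Lemma 9.** *In the Yes case, $\mathrm{OPT}<2n$.*

*Proof.* The edges labeled $(x,\psi(x))$ give every group below the top level exactly one parent. The images of the children of a group partition that group. Hence the corresponding links divide $V$ into $n/k$ paths, each with one vertex per level.

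List the level-0 groups in depth-first order of this forest. For each of them, traverse the paths starting at its vertices, one after another. Groups of the same level then have disjoint spans, so the route is $k$-open. Each path costs at most $k-1$, and moving to the next path costs at most $k$. □

Say that $U$ is *below* $T$ if $H$ has a nontrivial upward path from $U$ to $T$. Two distinct groups are *incomparable* if neither is below the other.

By the girth bound, two nodes of $H$ are joined by at most one path of length less than $2k$. In particular, if $U$ is below $T$, there is a unique composed injection $\varphi_{UT}:U\to T$. Each edge of $H$ gives a matching of links, so a link path of length less than $2k$ projects to a path of $H$. This has two consequences:

- Distinct vertices of one group satisfy $w(u,v)=k$.
- If $U$ is below $T$, $u\in U$, $v\in T$, and $w(u,v)<k$, then $v=\varphi_{UT}(u)$.

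**Lemma 10.** *Let $U$ and $T$ be incomparable. Then at most $\delta|U|$ vertices of $U$ have link distance less than $2k$ from $T$.*

*Proof.* All link paths in question project to the same path of $H$ from $U$ to $T$, and this path has a downward step. If its first step is downward, the vertices lie in the image of one child of $U$. This image has size $|U|/|X|\leq\delta|U|$.

Otherwise, the path rises to some level $j$, arriving by an edge labeled $(x,a)$, and then descends by an edge with a different label $(x',a')$. The $j$-th coordinate of the starting vertex must then index an element of $A_{x,a}$ that also lies in $A_{x',a'}$. At most a $\delta$ fraction of $U$ has this property. □

**Lemma 11.** *In the No case, $\mathrm{OPT}\geq kn/9$.*

*Proof.* Take a $k$-open route of weight $W$ through all vertices. Cut it greedily into maximal subpaths of weight less than $k$, called *clumps*. There are at most $W/k+1$ clumps. We show that there are at least $n/8$.

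A clump has at most $k$ vertices, all from different groups, and so it intersects at most $2k$ spans. The *window* of a group is the interval of clumps that intersect its span. Two groups *meet* if their windows intersect. Charging each meeting pair to a member whose window starts no earlier than the other's gives

$$\sum_{\{U,T\}\text{ meeting}}\min\{|U|,|T|\}\leq2kn. \tag{7}$$

We first bound three kinds of exceptions.

*Bad vertices.* For each incomparable meeting pair, take the smaller group, breaking ties arbitrarily. Call its vertices at link distance less than $2k$ from the other group *bad*. By Lemma 10 and (7), at most $2k\delta n$ vertices are bad.

*Loose groups.* A group is *loose* if its window contains the first or last clump of the window of a group $T$ of higher level. Each $T$ accounts for at most $4k$ loose groups, each of size at most $\delta|T|$. So loose groups have at most $4k\delta n$ vertices in total. If a group that is not loose meets a group of higher level, its window is contained in the window of that group.

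*Forked groups.* A group $S$ that is not loose is *forked* if it is below two incomparable groups $T,T'$ that both meet it. Then $T$ and $T'$ meet each other. The upward paths from $S$ to $T$ and $T'$ separate at a node $U$ below both. This node is determined by $T$ and $T'$, as the lowest node on their unique path of length less than $2k$. By (6), the groups equal to or below $U$ have total size at most

$$k|\Sigma|^k|U|\leq\delta\min\{|T|,|T'|\}.$$

By (7), forked groups have at most $2k\delta n$ vertices in total.

Call the groups that are neither loose nor forked *regular*. For regular groups, write $U\prec T$ if $U$ is below $T$ and meets $T$. This relation is transitive because the windows are nested. The groups $T$ with $U\prec T$ form a chain because $U$ is not forked. So $\prec$ is the ancestor relation of a rooted forest.

We transfer this forest to the vertices of regular groups: if $T$ is the parent of $U$, then the parent of $u\in U$ is $\varphi_{UT}(u)$.

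Consider a regular group $T$ at level $j\geq1$. Fix all coordinates except the $j$-th, which gives a copy of $\Omega$ in $T$. For every $U$ below $T$, the image $\varphi_{UT}(U)$ intersects this copy either in the empty set or in one of the sets $A_{x,a}$. Thus the children of $T$ define a multiset of the sets of Lemma 8 on this copy.

In the No case, it follows that at least a third of the vertices of $T$ do not have exactly one child. The same is trivially true at level 0. A rooted forest has at least as many leaves as vertices with two or more children. So the vertex forest has at least $(1-6k\delta)n/6$ leaves.

Now take two vertices of regular groups that lie in one clump and are not bad. Their groups meet, and they are comparable because neither vertex is bad. Since the two vertices have distance less than $k$, one is an ancestor of the other. Thus a clump contains at most one leaf that is not bad.

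The number of clumps is therefore at least $n/6-3k\delta n=n/8$. Since $n\geq72$, we get $W\geq k(n/8-1)\geq kn/9$. □

Lemmas 8, 9, and 11 give our second main result.

**Theorem 12.** *For every fixed $k\geq 18$, it is NP-hard to approximate $k$-CTSP with unrestricted group size within a factor of $k/18$.*

### Groups of Size Two

We reduce from set cover with bounded set size, whose logarithmic hardness is due to Trevisan (2001). We include a short proof because we also need bounded frequencies.

**Lemma 13.** *For every fixed integer $L\geq17$, there is an integer $B=2^{O(L)}$ for which the following problem is NP-hard. We are given a number $\tau$ and a set system with at most $B\tau$ elements. Each set has at most $B$ elements, and each element lies in between 1 and $B$ sets. We must distinguish the Yes case, where $\tau$ sets cover all elements, from the No case, where every cover has more than $L\tau/4$ sets.*

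*Proof.* Use Lemma 7 with $\varepsilon=1/(3L^2)$, and apply (5) with $q=2$ and $\tau=|X|$. Choose $\mathcal F$ such that every assignment to at most $2L$ labels extends to a member of $\mathcal F$. A random family of size $O(4^LL\log(2|\Pi|))$ has this property, and one can be found by exhaustive search. The size bounds follow. If some element lies in no set, the Label Cover instance can be rejected at once.

Value 1 gives a cover with $\tau$ sets. Conversely, suppose that a cover has at most $L\tau/4$ sets, and let $\Lambda_x$ be the corresponding lists. For at least half of the pairs $(z,g)$, both $\Lambda_{g_1}$ and $\Lambda_{g_2}$ have size at most $L$. Their projections must intersect. Otherwise some $f\in\mathcal F$ equals 2 on the first projection and 1 on the second, and $(z,g,f)$ is uncovered. Since $L^2\varepsilon<1/2$, (4) shows that the value exceeds $\varepsilon$. □

We may assume $B\geq2$. Put $\Delta=8B^9$, assume $k\geq\Delta^2$, and put $Q=2kB^4$. Let $M\geq16\Delta$ be a multiple of $\Delta$ that is sufficiently large in terms of $k$. Replace each set by $M$ *cells*, divided into $M/\Delta$ *bundles* of $\Delta$ cells each. The next lemma removes short cycles while preserving the gap.

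**Lemma 14.** *In polynomial time, one can construct at most $B^4M\tau$ requests, each associated with an element and placed in one cell of every set containing that element, such that:*

1. *each cell contains at most $\Delta$ requests;*
2. *the incidence graph of requests and bundles has girth greater than $4Q\Delta^2$;*
3. *in the No case, more than $(L/4-2)M\tau$ cells are needed to cover all requests.*

*Proof.* For each element $\omega$, create $B^3M$ requests. Each of them independently chooses a uniformly random cell of each set containing $\omega$.

There are at most $2^{BM}$ selections of cells of these sets. Suppose that a selection contains a fraction $\theta_A$ of the cells of each set $A$, and that $\prod_{A\ni\omega}(1-\theta_A)>1/B$. Then it covers all requests of $\omega$ with probability at most $e^{-B^2M}$. So with probability at least $1/2$, no such selection covers all requests of $\omega$.

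We condition on this event, independently for each element. This multiplies the probability of an event involving $j$ elements by at most $2^j$.

Suppose that $y$ cells cover all requests. Choose each set $A$ independently with probability $\theta_A$, and add one set for each uncovered element. Each element is uncovered with probability at most $1/B$. So this cover has expected size at most $y/M+\tau$, and $y>(L/4-1)M\tau$ in the No case.

Now delete every request that lies in a cell with more than $\Delta$ requests, or on a cycle of length at most $4Q\Delta^2$ in the incidence graph. We bound the expected number of deletions.

The expected number of other requests in a cell chosen by a given request is at most $4B^4$. By Markov's inequality, the first rule deletes this request with probability at most $4B^5/\Delta$. It therefore deletes at most $M\tau/2$ requests in expectation.

The expected number of cycles of length $2j$ through a given request is at most

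$$2^jB\,(B^5M)^{j-1}(\Delta/M)^j,$$

which tends to 0 as $M$ grows. For large $M$, the expected number of deletions under both rules is thus at most $M\tau$.

Whether a request is deleted depends on the choices of a constant number of elements, and each element has a constant number of possible choices. So the method of conditional expectations finds an outcome with at most $M\tau$ deletions in polynomial time. Each deletion lowers the covering number by at most one. □

**The construction.** Each request becomes a group with two vertices, a *source* and a *sink*. In each bundle, number the cells from 0, and number the requests of each cell from 0. Within this bundle, request $j$ of cell $i$ has *source coordinate* $\Delta i+j$ and *sink coordinate* $\Delta j+i$.

The *source graph* contains one path for each bundle. It visits the sources of the bundle's requests in coordinate order, and its edge lengths are the coordinate differences. The *sink graph* is defined in the same way. Let $w$ be the distance in the disjoint union of these two graphs, truncated at $\Delta^2$.

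**Lemma 15.** *Suppose that a path of weight $W$ contains both vertices of each request in a set $\mathcal Q$, where $|\mathcal Q|\leq Q$. Then $\mathcal Q$ can be covered by at most $8W/\Delta+8\Delta$ cells.*

*Proof.* Define the *cost* of a subgraph as its length plus $\Delta^2$ times its number of components. Let $G_1$ be a minimum-cost subgraph of the source graph that contains the sources of $\mathcal Q$. Define $G_2$ in the same way for the sinks.

Following the given path and omitting hops of weight $\Delta^2$ shows that each $G_i$ has cost at most $W+\Delta^2$. Taking isolated vertices shows that its cost is at most $Q\Delta^2$, so it has at most $Q\Delta^2$ edges. The path of a bundle is shorter than $\Delta^2$. By minimality, all vertices of $G_i$ from one bundle therefore lie in one component.

Replace each edge of $G_i$ by the two incidence edges that join its requests to its bundle. This gives a subgraph $F_i$ of the incidence graph. By Lemma 14, $F_1\cup F_2$ is a forest. Let $F=F_1\cap F_2$, which contains all requests of $\mathcal Q$.

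The number of components of a forest is its number of nodes minus its number of edges. By inclusion and exclusion, $F$ has at most as many components as $G_1$ and $G_2$ together.

Consider a bundle $\beta$ with at least two neighbors in $F$. Any two of them are joined by a path in $G_i$. This path uses only edges of $\beta$, since $F_i$ is a forest. Let $s_\beta$ be the range of the source coordinates of these neighbors plus the range of their sink coordinates. Then $\sum_\beta s_\beta$ is at most the total length of $G_1$ and $G_2$.

If the numbers of two requests in $\beta$ differ by $(i,j)\neq(0,0)$, then

$$|\Delta i+j|+|\Delta j+i|\geq\max\{(\Delta+1)|i+j|,\ (\Delta-1)|i-j|\}\geq\Delta-1.$$

Thus $s_\beta\geq\Delta-1$. By their source coordinates, the neighbors of $\beta$ lie in at most $s_\beta/\Delta+2\leq4s_\beta/\Delta$ cells of $\beta$. Select these cells for every such bundle.

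A request of $\mathcal Q$ that is still uncovered is the only request in its component of $F$. Select one cell for it. In total, the number of selected cells is at most $4/\Delta$ times the sum of the costs of $G_1$ and $G_2$, which is at most $8W/\Delta+8\Delta$. □

**Theorem 16.** *There is a constant $c>0$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate $k$-CTSP with groups of size two within a factor of $c\log k$. The same holds for non-preemptive dial-a-ride with capacity $k$.*

*Proof.* Choose $L$ as large as possible subject to $\Delta^2\leq k$. Then $L=\Omega(\log k)$.

In the Yes case, $M\tau/\Delta$ bundles cover all requests. For each of them, visit the sources of its unserved requests in coordinate order, and then their sinks in coordinate order. At most $\Delta^2\leq k$ groups are open at a time. Each bundle costs at most $4\Delta^2$, so $\mathrm{OPT}\leq4\Delta M\tau$.

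In the No case, take a $k$-open route of weight $W$ through all vertices, and cut it after every $Q$ vertices. There are at most $M\tau/k$ cuts, and they separate at most $M\tau$ requests. Cover each separated request by one cell, and apply Lemma 15 to each piece. The number of cells used is at most

$$\frac{8W}{\Delta}+8\Delta\Big(\frac{M\tau}{k}+1\Big)+M\tau\leq\frac{8W}{\Delta}+2M\tau.$$

By Lemma 14, $W>(L-16)\Delta M\tau/32$. The gap between the two cases is at least $(L-16)/128=\Omega(\log k)$.

The Yes solution visits every source before its sink, so the same gap holds for ordered pairs. A depot placed at any vertex adds at most $2\Delta^2$, which only affects the constant $c$. □

## Conclusion

We studied the Clustered TSP when up to $k$ groups may be open at once. For metric weights and fixed $k$, and unless P = NP, the best polynomial-time approximation ratio is $\Theta(\log k)$ for every fixed group size $t\geq2$ and $\Theta(k)$ for unrestricted group size. The logarithmic bound also settles the order of the best ratio for non-preemptive dial-a-ride with fixed capacity.

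Our logarithmic algorithm is not FPT, and its running time is too large for practical use. It remains open whether the same ratio can be achieved in time $f(k,t)\cdot n^{O(1)}$. Our results also do not improve the constants known for $k=1$, and they do not cover partial metrics.
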